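# Beyond Two Moments: Computing the Long-Run Behaviour of Markov Jump Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker and Hermanns recently extended probabilistic computation tree logic (PCTL) on Markov jump linear systems by operators for the long-run averages of the first two moments. We strengthen their model-checking theorem for systems with rational data in two ways. First, the long-run average of any moment of fixed order, and the set of states where it exists, can be computed exactly in polynomial time. Second, and this is our main result, the entire long-run distribution can be computed to any precision whenever some moment of positive order stays bounded. No invertibility, irreducibility or contraction is assumed. This yields a procedure for stability operators with nested step-bounded formulas. It requires a bounded moment of order above that of the operator and two boundary conditions, and dropping any one of these three conditions makes the problem undecidable. We also show that the step-bounded logic is PSPACE-complete for unary step bounds, and that the unbounded until makes model checking undecidable already with one continuous variable.

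## 1 Introduction

A Markov jump linear system (MJLS) updates a real vector by a matrix that a finite Markov chain selects at each step. Classical stability criteria ask whether the first or second moment vanishes from every initial state [10]. Becker and Hermanns [6] proposed a state-dependent alternative. They added operators $\mathcal E_\Pi$ and $\mathcal V_\Xi$ to PCTL, which hold in a state if the time-averaged first or second moment converges to a point of a given polytope. Their main theorem [6, Theorem 5] obtains the satisfaction set of $\mathcal E_\Pi$ from an eigenvector or Jordan decomposition, and $\mathcal V_\Xi$ is treated analogously. They give no complexity bound and discuss obstacles to an exact implementation. They leave two problems open: the unbounded until, and formulas nested inside the stability operators.

Two moments can say little about long-run behaviour. They do not determine the fraction of time spent in a safe region, and both may diverge while the state has a limit distribution. That distribution is harder to access than a moment, since it is in general not governed by a finite linear recurrence.

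Our main result is that it is nevertheless computable. Suppose that $\sup_k\mathbb E|x(k)|^p<\infty$ for some $p>d\ge 0$ and all initial states in a polytope. We compute the long-run average of any computable continuous function of growth $O(1+|x|^d)$ to any precision, uniformly over the polytope. The algorithm does not need to know $p$, and it halts exactly when such a $p$ exists. With $d=1$, this covers every polytope of states that satisfy a formula $\mathcal V_\Xi$.

Section 2 fixes the setting. Section 3 makes the theorem of [6] exact and polynomial-time for moments of every fixed order, and it settles the unbounded until. Section 4 presents the main result, applies it to nested stability operators, and shows that the assumptions cannot be dropped. All proofs are in the appendix.

### Related Work

*Linear dynamical systems* are MJLSs with one mode. Aghamov et al. [1] compute their mean payoff for polynomial weights, in polynomial time when the dimension is fixed. They also handle continuous weights on bounded orbits and o-minimal weights. Kelmendi [13] approximates frequencies of visits to semialgebraic sets. Our Theorem 1 rests on the same view of moments as linear recurrences, but is polynomial in the dimension. Theorem 4 extends the bounded-orbit result to random switching, where the reachable states may be unbounded. Recent preprints announce that the Skolem problem, the obstacle to the unbounded until identified in [6], is decidable [3, 12]. We do not use them, and Theorem 3 shows that removing this obstacle is not enough.

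*Markov chains with multiplicative rewards* [4] correspond to scalar MJLSs. That work concerns expected values of the accumulated product.

*Products of random matrices* with tight laws were studied by Bougerol [9] and Mukherjea [17] for independent factors. The picture of a bounded block between two contracting ones goes back to Bougerol, and we do not claim the existence of limit laws as a new phenomenon. Existence does not give an algorithm, however, as ergodic limits can be uncomputable [2]. Our contribution is a finite algebraic certificate for such a decomposition, valid for singular matrices and arbitrary Markov switching, and the computation built on it. The martingale argument behind the certificate adapts the dark subspaces of Maassen and Kümmerer [15], see also [7]. Related decidability results concern irreducible semigroups with constant spectral radius [19] and non-negative matrix families whose norm is a supermartingale [8].

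*Undecidability proofs* below use standard tools: Minsky's prime encoding of counters [16] and matrix mortality [18]. Tsitsiklis and Blondel [20] applied the latter to Lyapunov exponents.

## 2 Background

**Notation.** We write $|x|$ for the Euclidean norm and $\|A\|$ for the operator norm. The vector $\operatorname{vech}(X)$ lists the lower triangular entries of a symmetric matrix $X$. Polytopes are closed and bounded. Unless stated otherwise, they are given by rational inequalities. We use that the first-order theory of the reals is decidable, with computable algebraic witnesses for true existential sentences [5].

**MJLSs.** An MJLS consists of a stochastic matrix $P\in\mathbb Q^{m\times m}$ and matrices $A_1,\dots,A_m\in\mathbb Q^{n\times n}$. Its states are pairs $s=(x,\theta)\in\mathbb R^n\times\{1,\dots,m\}$. The mode $\theta(k)$ is a Markov chain with matrix $P$, and $x(k+1)=A_{\theta(k)}x(k)$. We put $s(k)=(x(k),\theta(k))$ and $M_k=A_{\theta(k-1)}\cdots A_{\theta(0)}$.

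We write $\theta\to\theta'$ if $P(\theta,\theta')>0$. A *mode path* of length $k$ is a sequence $w=\theta_0\to\dots\to\theta_k$. It has probability $\Pr(w)>0$ and matrix $A_w=A_{\theta_{k-1}}\cdots A_{\theta_0}$.

**Observables.** An *observable* is a real function $f$ on states. Define

$$(\mathcal Kf)(x,\theta)=\sum_{\theta'}P(\theta,\theta')f(A_\theta x,\theta'),\qquad f^*(s)=\lim_{k\to\infty}\frac1{k+1}\sum_{i=0}^k(\mathcal K^if)(s),$$

where the limit may fail to exist. Note that $(\mathcal K^if)(s)=\mathbb E_sf(s(i))$. Vector-valued observables are treated entrywise.

An observable is *polynomial* if it is a polynomial in $x$ for each mode. It has *growth $d$* if $|f|\le c(1+|x|^d)$ for some $c$, which is part of the input in algorithms. A continuous observable is *computable* if we can approximate its values at rational points and compute a modulus of continuity on every ball.

**Definition 1.** For real $p>0$, a state $s$ is *$p$-bounded* if $\sup_k\mathbb E_s|x(k)|^p<\infty$.

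In each mode, the $p$-bounded vectors form a linear subspace. Successors of $p$-bounded states are $p$-bounded, because every transition has positive probability.

**The Logic.** State formulas are built from atoms, Boolean connectives and $\mathcal P_J(\varphi)$, where $J$ is an interval with rational endpoints. The formula $\mathcal P_J(\varphi)$ holds if the probability of the path formula $\varphi$ lies in $J$. Path formulas are $\mathcal X\Phi$ (next), $\Phi_1\,\mathcal U^{\le k}\,\Phi_2$ and $\Phi_1\,\mathcal U\,\Phi_2$ (until), with their usual meaning. Atoms test the mode or the membership of $x$ in a polytope.

Put $m_0=1$, $m_1=x$ and $m_2=\operatorname{vech}(xx^{\mathsf T})$. The stability operators of [6] are further atoms:

$$s\models\mathcal E_\Pi\iff m_1^*(s)\text{ exists and lies in }\Pi,\qquad s\models\mathcal V_\Xi\iff m_2^*(s)\text{ exists and lies in }\Xi.$$

Their variants $\mathcal E^k_\Pi$ and $\mathcal V^k_\Xi$ use the $k$-th average instead of the limit. A formula is *step-bounded* if it contains no unbounded until. It may contain all four stability operators. The set of states satisfying $\Phi$ is $\operatorname{Sat}(\Phi)$.

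*Example 1.* Our running example has two modes, all transition probabilities equal to $1/2$, and

$$A_\theta=\begin{pmatrix}a_\theta&1&0\\0&1&1\\0&0&a_\theta\end{pmatrix},\qquad a_1=\tfrac1{16},\quad a_2=\tfrac94 .$$

The mean of $a_\theta$ is $37/32>1$, whereas the mean of $\sqrt{a_\theta}$ is $7/8<1$.

## 3 Exact Model Checking of PCTL with Stability Operators

The operator $\mathcal K$ acts as a rational matrix on the polynomial observables of degree at most $d$. Their expected values therefore have rational generating functions. Convergence depends only on the location and order of the poles, so neither a Jordan form nor a solution by radicals is needed.

**Theorem 1.** *Fix $d$. Given an MJLS and a rational polynomial observable $f$ of degree at most $d$, one can compute in polynomial time a rational polynomial observable $\Lambda f$ and, for each mode, a system of polynomial equations in $x$ with algebraic coefficients, all of degree at most $d$. For every state $s$, the following are equivalent:*

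1. *$f^*(s)$ exists;*
2. *the sequence $(\mathcal K^kf)(s)$ is bounded;*
3. *$s$ satisfies the equations.*

*In that case $f^*(s)=(\Lambda f)(s)$. For rational $s$, the conditions are decidable in polynomial time.*

Thus $\operatorname{Sat}(\mathcal E_\Pi)$ is described by the equations for $m_1$ together with $\Lambda m_1\in\Pi$, and likewise for $\operatorname{Sat}(\mathcal V_\Xi)$. Moreover, $m_2^*(s)$ exists exactly when $s$ is $2$-bounded.

Polytopes $I$ of initial vectors can be handled too. Both convergence sets are subspaces in each mode, so it suffices to test them on a rational affine basis of $I$. Such a basis can be found in polynomial time [11]. Hence we can decide in polynomial time whether $m_2^*$ exists on all of $I\times\{\theta\}$. Adding one linear program per inequality of $\Pi$ decides $I\times\{\theta\}\subseteq\operatorname{Sat}(\mathcal E_\Pi)$.

*Example 2.* In Example 1, $m_1^*$ exists exactly if $x_3=0$ and $5a_\theta x_1+37x_2=0$. It then equals $(-32x_2/5,\,x_2,\,0)$. The limit $m_2^*$ exists only at $x=0$ (see Appendix A.1).

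**Model Checking Step-Bounded Formulas.** Theorem 1 gives an exact procedure for the whole step-bounded logic.

**Theorem 2.** *For every step-bounded $\Phi$, one can compute a semialgebraic description of $\operatorname{Sat}(\Phi)$. Deciding $s\models\Phi$ for rational $s$ and unary step bounds is PSPACE-complete, even for $n=1$.*

**Model Checking the Unbounded Until.** No such procedure exists for the full logic.

**Theorem 3.** *There are a fixed mean-square stable MJLS with $n=1$, a mode $\theta$ and a PCTL formula $\Phi$ such that $\{x\in\mathbb N\mid(x,\theta)\models\Phi\}$ is undecidable. The formula has no stability operators, and its only probability bound is $>0$.*

## 4 From Moments to the Long-Run Distribution

The *long-run distribution* $\nu_s$ is the weak limit of the averages of the laws of $s(0),\dots,s(k)$, provided this limit exists and is a probability measure. We now state the main result.

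**Theorem 4.** *Consider an MJLS, a mode $\theta$, a polytope $I$ given by real algebraic vertices, and an integer $d\ge0$. Let $(\mathrm B_d)$ be the condition that, for some $p>d$, the state $(v,\theta)$ is $p$-bounded for every vertex $v$ of $I$.*

1. *If $(\mathrm B_d)$ holds, then $\nu_s$ exists for all $s\in I\times\{\theta\}$, and $f^*(s)=\int f\,d\nu_s$ for every continuous observable $f$ of growth $d$.*
2. *There is an algorithm that takes these data, a computable continuous $f$ of growth $d$ and a rational $\varepsilon>0$, and halts if and only if $(\mathrm B_d)$ holds. It then outputs a rational polynomial $G$ with $|f^*(x,\theta)-G(x)|\le\varepsilon$ for all $x\in I$.*

The natural approach is to approximate $f$ by a polynomial and apply Theorem 1. This fails, because high moments may diverge. We therefore first isolate a part of the dynamics on which all trajectories are bounded.

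**Certificates.** An *invariant family* is a tuple $W=(W_\theta)$ of subspaces of $\mathbb R^n$ with $A_\theta W_\theta\subseteq W_{\theta'}$ whenever $\theta\to\theta'$. We also regard it as a set of states. The least invariant family containing $I\times\{\theta\}$ is computable by saturation.

For invariant families $Y\subseteq Y'$, the dynamics induces linear maps between the spaces $Y'_\theta/Y_\theta$, which carry the Euclidean quotient norm. We write $\|M_k\|_{Y'/Y}$ for the norm of the map induced by $M_k$, and $\|M_k\|_{Y'}$ if $Y=0$.

**Definition 2.** Let $q>0$ and $L\ge1$. A *$(q,L)$-certificate* for $W$ consists of invariant families $N\subseteq U\subseteq W$ and positive definite quadratic forms $Q_\theta$ on $U_\theta/N_\theta$ with the following properties.

- **(C1)** From every mode, $\mathbb E\|M_L\|_N^q\le\frac12$ and $\mathbb E\|M_L\|_{W/U}^q\le\frac12$.
- **(C2)** Let $Z_\theta$ be the set of $z\in U_\theta/N_\theta$ such that $Q_{\theta'}(A_wz)=Q_\theta(z)$ for every mode path $w$ of length at most $L$ from $\theta$ to any $\theta'$. Then $Z_\theta$ spans $U_\theta/N_\theta$, and $A_\theta Z_\theta\subseteq Z_{\theta'}$ whenever $\theta\to\theta'$.

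For fixed rational $q$ and fixed $L$, the existence of a certificate is a first-order sentence over the reals, with subspaces encoded by their orthogonal projections. We can therefore search for certificates. The next two lemmas show that the search is complete and sound.

**Lemma 1.** *If all states of $W$ are $p$-bounded and $0<q<p$, then $W$ has a $(q,L)$-certificate for some $L$.*

**Lemma 2.** *From a $(q,L)$-certificate with rational $q$ and algebraic data, one can compute $K\ge1$ and $\rho<1$ as follows. Put $r=\min(q,1)$. For all $k$ and all initial states $(x,\theta)\in W$:*

- *(a) $\mathbb E|x(k)|^q\le K|x|^q$ and $\mathbb E|x(k)|^r\le K|x|^r$;*
- *(b) $\mathbb E|x(k)|^r\le K\rho^k|x|^r$ if $x\in N_\theta$;*
- *(c) $\mathbb E\operatorname{dist}(x(k),U_{\theta(k)})^r\le K\rho^k|x|^r$;*
- *(d) $\operatorname{dist}(x(k),N_{\theta(k)})\le K|x|$ on every path if $x\in U_\theta$.*

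**Computing the Limit.** The state approaches $U$ at a known rate, and its component in $N$ is forgotten at a known rate. What remains is bounded, so polynomial approximation applies to it. Let $\pi_\theta$ be the orthogonal projection onto $U_\theta$, and $\beta_\theta$ the one onto $U_\theta\cap N_\theta^\perp$.

> **Algorithm 1** (long-run average of $f$ on $I\times\{\theta\}$)
>
> 1. Compute the least invariant family $W$ containing $I\times\{\theta\}$.
> 2. Enumerate rational $q>d$ and $L\ge1$ until $W$ has a $(q,L)$-certificate.
> 3. Replace $f$ by a bounded Lipschitz approximation, using Lemma 2(a).
> 4. Choose $l$ with $\rho^l$ small. Approximate $\mathcal K^lf$ on a large ball by a polynomial observable $h$, and put $H(x,\theta')=h(\beta_{\theta'}x,\theta')$.
> 5. Return $G(x)=\mathbb E_{(x,\theta)}\big[(\Lambda H)(\pi_{\theta(l)}x(l),\theta(l))\big]$ with rounded coefficients.

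The appendix specifies the tolerances.

*Example 3.* In Example 1, take $W_\theta=\mathbb R^3$, $N_\theta=\operatorname{span}(e_1)$, $U_\theta=\operatorname{span}(e_1,e_2)$ and $Q_\theta(z)=z^2$. This is a $(\frac12,10)$-certificate, since $\frac32(\frac78)^9<\frac12$. Hence $\nu_s$ is computable from every algebraic state, although $\mathcal E_\Pi$ and $\mathcal V_\Xi$ fail outside a line in each mode.

For $s=((-592,5,0),1)$, the long-run first moment of $x_1$ is $-32$, yet $x_1>0$ holds $\nu_s$-almost surely. So the identity in Theorem 4 can fail for $d=1$ when only $(\mathrm B_0)$ holds.

### 4.1 Nesting Formulas inside the Stability Operators

No semantics for nesting is fixed in [6]. We use the one that counts only the steps at which the nested formula holds. For step-bounded $\Phi$, $d\in\{0,1,2\}$ and a polytope $\Gamma$, define

$$s\models\mathcal M^d_\Gamma(\Phi)\iff\big(m_d\cdot\mathbf 1_{\operatorname{Sat}(\Phi)}\big)^*(s)\text{ exists and lies in }\Gamma .$$

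Then $\mathcal E_\Pi=\mathcal M^1_\Pi(\mathit{true})$ and $\mathcal V_\Xi=\mathcal M^2_\Xi(\mathit{true})$. The operator $\mathcal M^0$ constrains the long-run probability of $\Phi$.

With $W$ as in Algorithm 1, let $\partial\Phi$ be the boundary of $\operatorname{Sat}(\Phi)\cap W$ relative to $W$.

**Theorem 5.** *Assume that (i) condition $(\mathrm B_d)$ holds and (ii) $\nu_s(\partial\Phi)=0$ for all $s\in I\times\{\theta\}$. Then $\mu=(m_d\mathbf 1_{\operatorname{Sat}(\Phi)})^*$ exists on $I\times\{\theta\}$, and one can compute uniform polynomial approximations of it to any precision. If moreover (iii) $\mu$ takes no value on the boundary of $\Gamma$ there, then one can decide whether $I\times\{\theta\}\subseteq\operatorname{Sat}(\mathcal M^d_\Gamma(\Phi))$.*

For a fixed $s$ and a formula $\Phi$ without stability operators, condition (ii) is generic. It suffices that $\nu_s$ gives no mass to the boundaries of the polytopes in $\Phi$. Indeed, $\partial\Phi$ lies in finitely many preimages of these boundaries along mode paths, and the preimages are null because $\nu_s$ is stationary. If all inequalities of these polytopes are relaxed by $t>0$, their boundaries are null for all but countably many $t$.

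### 4.2 Discussion of the Assumptions

Each assumption of Theorem 5 is needed, even for a single rational initial state.

**Theorem 6.** *Let $d\in\{0,1,2\}$. For rational $s$ and a polytope atom $\Phi$, deciding $s\models\mathcal M^d_\Gamma(\Phi)$ is undecidable on each of the following classes of instances.*

1. *The limit $\mu(s)$ exists, (iii) holds, and all reachable states keep a fixed distance from the boundary of the atom.*
2. *The reachable states are bounded, $\mu(s)$ exists, and (iii) holds.*
3. *The reachable states are bounded and (ii) holds.*

*Moreover, $(\mathrm B_0)$ is undecidable.*

So Algorithm 1 cannot be made to reject every input on which it runs forever. Sufficient conditions are decidable, though. By Theorem 1, applied to $|x|^p$, one can test $p$-boundedness of a rational state in polynomial time for each fixed even $p$. The case $p=2$ guarantees $(\mathrm B_1)$, and $p=4$ guarantees $(\mathrm B_2)$. We give no complexity bound for Algorithm 1.

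## 5 Conclusion

The stability operators of Becker and Hermanns can be evaluated exactly in polynomial time. Their restriction to two moments can also be lifted: one bounded moment of positive order makes the whole long-run distribution computable. Both problems left open in [6] are undecidable in general, the second under our semantics for nesting. Nested stability operators become decidable under three conditions, none of which can be dropped. We leave open the complexity of approximating $\nu_s$, and whether its mere existence already implies $(\mathrm B_0)$.

## A Appendix

### A.1 The Running Example

For $k\ge1$, the mode $\theta(k)$ is uniform and independent of $x(k)$. Hence $\mathbb Ex_3(k)=a_\theta(37/32)^{k-1}x_3$, and convergence forces $x_3=0$. Then $x_2$ is constant, $x_1(1)=a_\theta x_1+x_2$, and $\mathbb Ex_1(k+1)=\frac{37}{32}\mathbb Ex_1(k)+x_2$ for $k\ge1$. This sequence is bounded exactly if $x_1(1)$ is the fixed point $-32x_2/5$.

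In that case, with $a$ uniform on $\{a_1,a_2\}$,

$$\operatorname{Var}x_1(k+1)=\mathbb E[a^2]\operatorname{Var}x_1(k)+\operatorname{Var}(a)\,(32x_2/5)^2 .$$

This is bounded only if $x_2=0$, which forces $x=0$.

Finally, let $x_3=0$. Reversing the order of the multipliers shows that $x_1(k)$ converges in law to $x_2(1+b_1+b_1b_2+\cdots)$, where the $b_i$ are independent copies of $a$. The series converges almost surely because $\mathbb E\sqrt a<1$.

### A.2 Proofs

**Proof of Theorem 1.** Let $T$ be the matrix of $\mathcal K$ on the polynomial observables of degree at most $d$, a space of dimension $m\binom{n+d}{d}$. Put $\Delta(z)=\det(\mathrm{Id}-zT)$. Let $R(s,z)$ be the value at $s$ of the observable $\operatorname{adj}(\mathrm{Id}-zT)f$. With $u_k=(\mathcal K^kf)(s)$, we have

$$\sum_ku_kz^k=R(s,z)/\Delta(z)$$

near $z=0$. For each root $\zeta$ of $\Delta$ with multiplicity $e$, we impose the equations

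$$\partial_z^jR(s,\zeta)=0\quad\text{for}\quad\begin{cases}0\le j<e&\text{if }|\zeta|<1,\\0\le j<e-1&\text{if }|\zeta|=1.\end{cases}$$

They say that $R/\Delta$ has no pole in the open unit disc and at most simple poles on the unit circle.

If they hold, partial fractions give $u_k=\sum_{|\zeta|=1}c_\zeta\zeta^{-k}+o(1)$. So $(u_k)$ is bounded and has Cesàro limit $c_1$.

Conversely, each of conditions 1 and 2 implies $u_k=o(k)$. The series then converges in the open disc. For $|\zeta|=1$, its value at $t\zeta$ is $o((1-t)^{-2})$ as $t\uparrow1$. Hence the equations hold.

Write $\Delta=(1-z)^e\Delta_1$ with $\Delta_1(1)\ne0$, and $R(s,z)=\sum_jr_j(s)(1-z)^j$. Put $\Lambda f=r_{e-1}/\Delta_1(1)$, or $\Lambda f=0$ if $e=0$. Under the equations, $c_1=(\Lambda f)(s)$. The map $\Lambda$ is a rational matrix that is computable for every degree. The argument so far is also valid for $f$ with real coefficients.

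For fixed $d$, the objects $T$, $\Delta$ and $R$ are computable in polynomial time. So are the irreducible factors of $\Delta$ [14], and approximations of its roots to polynomially many bits [5]. The number $|\zeta|^{-2}$ is an eigenvalue of $T\otimes T$. By root separation, it either equals $1$ or differs from $1$ by at least $2^{-\mathrm{poly}}$. Thus we can compare $|\zeta|$ with $1$ in polynomial time. For rational $s$, an equation holds exactly if the minimal polynomial of $\zeta$ divides $\partial_z^jR(s,\cdot)$. ∎

**Proof of Theorem 2.** All atoms have computable semialgebraic satisfaction sets. This follows from Theorem 1 for $\mathcal E_\Pi$ and $\mathcal V_\Xi$, and from computing powers of $T$ for their step-bounded variants.

The probability of $\mathcal X\Phi$ is $\mathcal K\mathbf 1_{\operatorname{Sat}(\Phi)}$. The probability $p_k$ of $\Phi_1\,\mathcal U^{\le k}\,\Phi_2$ satisfies, as in [6],

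$$p_0=\mathbf 1_{\operatorname{Sat}(\Phi_2)},\qquad p_{k+1}=p_0+\mathbf 1_{\operatorname{Sat}(\Phi_1\wedge\neg\Phi_2)}\,\mathcal Kp_k .$$

By induction, these functions take finitely many rational values on computable semialgebraic sets. This proves the first claim.

With unary bounds, a depth-first evaluation has polynomial depth. All states and probabilities in it have polynomial bit length, and atoms take polynomial time. So the problem is in PSPACE.

For hardness, take a quantified Boolean formula with variables $y_1,\dots,y_a$ and $b$ clauses of three literal occurrences each. Let $\ell_j$ be the $j$-th prime. We arrange the modes of a scalar MJLS in layers, each moving uniformly to the next.

- The start mode has multiplier $1$.
- Layer $i\le a$ has one mode for each truth value of $y_i$. Its multiplier is $\prod_j\ell_j^{t_j}$, where $t_j$ counts the literal occurrences in clause $j$ that this value makes true.
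- Layer $a+j$ has three modes, with multipliers $1$, $\ell_j$ and $\ell_j^2$.
- A final absorbing mode has multiplier $1$.

Start with $x=1$. The choices in the last $b$ layers can produce $x=\prod_j\ell_j^3$ in the final mode exactly if the chosen assignment satisfies all clauses. Prefix the atom $x=\prod_j\ell_j^3$ with $a+b+1$ next-operators. Use $\mathcal P_{=1}\mathcal X$ for the steps that choose a universal variable and $\mathcal P_{>0}\mathcal X$ for all others. The result holds exactly if the quantified formula is true. ∎

**Proof of Theorem 3.** Fix a two-counter machine whose halting problem on inputs $(c,0)$ is undecidable [16]. Present it as a graph with a start vertex and vertices labelled $\mathit{inc}_i$, $\mathit{dec}_i$, $\mathit{zero}_i$, $\mathit{pos}_i$ or $\mathit{halt}$, for $i\in\{1,2\}$. A test branches to a $\mathit{zero}_i$ vertex and a $\mathit{pos}_i$ vertex. A $\mathit{dec}_i$ vertex is entered only from a $\mathit{pos}_i$ vertex, and $\mathit{halt}$ has a self-loop.

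The vertices become modes, and $x=2^{c_1}3^{c_2}$ encodes the counters. Increments multiply by $2$ or $3$, decrements divide accordingly, and all other vertices have multiplier $1$. Add absorbing modes $r_1$ and $r_2$ with multipliers $1/3$ and $1/2$. Each vertex moves to each $r_i$ with probability $9/20$ and distributes the remaining $1/10$ evenly over its successors.

The matrix with entries $A_\theta^2P(\theta,\theta')$ is block triangular. Its block on the vertices has row sums at most $9/10$, and its other diagonal entries are $1/9$ and $1/4$. So its spectral radius is below $1$, and the system is mean-square stable.

Define

$$\Psi_i=\mathcal P_{>0}\Big(\mathcal X\,\mathcal P_{>0}\big(r_i\ \mathcal U\ (r_i\wedge x=1)\big)\Big).$$

At a test vertex with $c_1,c_2\ge0$, the formula $\Psi_1$ holds exactly if $x$ is a power of $3$, that is, if $c_1=0$. Likewise, $\Psi_2$ holds exactly if $c_2=0$. Put

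$$\Phi=\mathcal P_{>0}\Big(\big(\neg r_1\wedge\neg r_2\wedge\textstyle\bigwedge_i\big((\mathit{zero}_i\to\Psi_i)\wedge(\mathit{pos}_i\to\neg\Psi_i)\big)\big)\ \mathcal U\ \mathit{halt}\Big).$$

The finite paths witnessing this until are exactly the halting computations, and each has positive probability. So $\Phi$ holds at the start vertex with $x=2^c$ exactly if the machine halts on $(c,0)$. ∎

For the two lemmas, put $\gamma=1/\max(1,q)$ and $[X]=(\mathbb E|X|^q)^\gamma$ for random vectors $X$. Then $[X+X']\le[X]+[X']$.

**Proof of Lemma 1.** Applying $p$-boundedness to a basis of each $W_\theta$ gives $\sup_k\mathbb E\|M_k\|_W^p<\infty$ from every mode. Hence there is $C$ with $\mathbb E\|M_k\|_W^q\le C$ for all $k$ and all initial modes.

For invariant families $Y\subseteq Y'\subseteq W$, call $Y'/Y$ *decaying* if $\mathbb E\operatorname{dist}(x(k),Y_{\theta(k)})^q\to0$ from every state of $Y'$. Then $\mathbb E\|M_k\|^q_{Y'/Y}\to0$, again by taking bases. Since $q<p$, it suffices for decay that the distance tends to $0$ in probability.

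*Claim 1. Let $Y'/Y$ be decaying. If an initial state in $W$ satisfies $\liminf_l\mathbb E\operatorname{dist}(x(l),Y'_{\theta(l)})^q=0$, then $\mathbb E\operatorname{dist}(x(k),Y_{\theta(k)})^q\to0$.*

Split $x(l)=y+e$ orthogonally with $y\in Y'_{\theta(l)}$, and let both parts evolve along the subsequent modes. The vector $y$ takes finitely many values, so its contribution to the distance tends to $0$ in $q$-th mean. By the Markov property, the contribution of $e$ has $q$-th moment at most $C\,\mathbb E|e|^q$. This is arbitrarily small for suitable $l$, which proves the claim.

*Claim 2. Let $F$ be a continuous function on the states $(y,\theta)$ of a quotient $Y'/Y$. Suppose that $F$ is homogeneous of positive degree in $y$, positive for $y\ne0$, and satisfies $\mathcal KF=F$. Let $Z(F)$ be the set of states from which $F$ is constant along every path. Then $\operatorname{span}Z(F)$, taken in each mode, is an invariant family on which the maps $A_w$ are uniformly bounded. Moreover, $\operatorname{dist}(y(k),Z(F)_{\theta(k)})\to0$ in probability from every state.*

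The set $Z(F)$ is closed under successors, which gives invariance. If $F$ has degree $a$, it lies between two positive multiples of $|y|^a$. So orbits from $Z(F)$ are bounded, and choosing bases inside $Z(F)$ gives the uniform bound.

The process $F_k=F(y(k),\theta(k))$ is a non-negative martingale. It therefore converges almost surely, and $y(k)$ is bounded in probability. For a mode path $w$ of length $l$ from $\theta$ to $\theta'$, put $\delta_w(y)=|F(A_wy,\theta')-F(y,\theta)|$. The Markov property gives

$$\Pr(w)\,\mathbb E\big[\mathbf 1_{\theta(k)=\theta}\min(1,\delta_w(y(k)))\big]\le\mathbb E\min(1,|F_{k+l}-F_k|)\longrightarrow0 .$$

For $R,\eta>0$, the compact set $\{y\mid|y|\le R,\ \operatorname{dist}(y,Z(F)_\theta)\ge\eta\}$ is covered by finitely many open sets $\{\delta_w>\eta_w\}$ with $\eta_w>0$. So the probability of being in this set in mode $\theta$ at time $k$ tends to $0$. Together with boundedness in probability, this proves the claim.

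*Step 1: the family $N$.* Let $N_\theta$ consist of all $x\in W_\theta$ with $\mathbb E_{(x,\theta)}|x(k)|^q\to0$. This is an invariant family, and $N/0$ is decaying. By Claim 1, every non-zero state of $W/N$ satisfies

$$\liminf_k\mathbb E|y(k)|^q>0.\tag{1}$$

*Step 2: a bounded part.* On $W/N$, consider $g_k(y,\theta)=\mathbb E_{(y,\theta)}|y(k)|^q$. The functions $g_k^\gamma$ are subadditive in $y$ and at most $(C|y|^q)^\gamma$. So the $g_k$ are uniformly bounded and equicontinuous on bounded sets, and so are their Cesàro averages.

By the Arzelà–Ascoli theorem, a subsequence of these averages converges locally uniformly to a continuous function $F$. It is homogeneous of degree $q$, and positive off zero by (1). It satisfies $\mathcal KF=F$, because $\mathcal Kg_k=g_{k+1}$ and $g_k/k\to0$.

Let $S\supseteq N$ be given by $S/N=\operatorname{span}Z(F)$. By Claim 2, $W/S$ is decaying, and the maps $A_w$ are uniformly bounded on $S/N$.

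*Step 3: the quadratic form.* On $S/N$, the quadratic forms $y\mapsto\mathbb E_{(y,\theta)}|y(k)|^2$ are uniformly bounded. Let $Q$ be a limit point of their Cesàro averages. As before, $\mathcal KQ=Q$. For $y\ne0$, boundedness of the orbits and (1) give $\liminf_k\mathbb E|y(k)|^2>0$. Hence $Q$ is positive definite.

Define $U$ by $U/N=\operatorname{span}Z(Q)$. By Claim 2, $S/U$ is decaying. Since $W/S$ is decaying too, Claim 1 shows that $W/U$ is decaying. Thus (C1) holds for all large $L$.

In each mode, $Z(Q)$ is the common zero set of the quadratic forms $z\mapsto Q_{\theta'}(A_wz)-Q_\theta(z)$. These lie in a finite-dimensional space, so paths of length at most $L$ suffice for large $L$. Therefore the restriction of $Q$ to $U/N$ satisfies (C2), with $Z_\theta=Z(Q)_\theta$. ∎

**Proof of Lemma 2.** Let $\alpha\ge1$ bound all $\|A_\theta\|$. By (C1), submultiplicativity and the Markov property, both $\mathbb E\|M_k\|_N^q$ and $\mathbb E\|M_k\|_{W/U}^q$ are at most $\alpha^{qL}2^{-\lfloor k/L\rfloor}$.

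By (C2) and induction, $Q$ is constant along every path from $Z_\theta$. Computing an algebraic basis of $U_\theta/N_\theta$ inside each $Z_\theta$ thus gives a uniform bound on $\|M_k\|_{U/N}$. This proves (d). It also yields computable $\kappa\ge1$ and $\lambda<1$ with

$$\mathbb E\|M_k\|_N^q\le\kappa\lambda^k,\qquad\mathbb E\|M_k\|_{W/U}^q\le\kappa\lambda^k,\qquad\|M_k\|^q_{U/N}\le\kappa .$$

Decompose $x(k)=a(k)+b(k)+c(k)$ into its components in $N$, $U\cap N^\perp$ and $W\cap U^\perp$ at mode $\theta(k)$. In these coordinates, each step is block triangular, with blocks of norm at most $\alpha$. The diagonal blocks are the maps induced on $N$, $U/N$ and $W/U$. Unrolling the recursion, and using the Markov property at time $i+1$ in the last line, gives

$$\begin{aligned}
[c(k)]&\le(\kappa\lambda^k)^\gamma[x],\\
[b(k)]&\le\kappa^\gamma\Big([x]+\alpha^{q\gamma}\sum_{i<k}[c(i)]\Big),\\
[a(k)]&\le(\kappa\lambda^k)^\gamma[x]+\alpha^{q\gamma}\sum_{i<k}(\kappa\lambda^{k-1-i})^\gamma\big([b(i)]+[c(i)]\big).
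\end{aligned}$$

Summing the geometric series bounds $[x(k)]$ by a computable multiple of $[x]$. We now have (a), (b) and (c) with exponent $q$. Jensen's inequality gives them with exponent $r$, after adjusting the constants. ∎

**Proof of Theorem 4.** If $(\mathrm B_d)$ holds, all states of $W$ are $p$-bounded for some $p>d$. Lemma 1, with rational $q\in(d,p)$, shows that the search in Algorithm 1 succeeds. Conversely, a successful search implies $(\mathrm B_d)$ by Lemma 2(a).

Fix a certificate and a number $R_I\ge1$ that bounds $|x|$ on $I$. Let $s=(x,\theta)$ with $x\in I$. It suffices to reach an error that is a known multiple of $\varepsilon$.

*Bounded Lipschitz observables.* Let $f$ be bounded and Lipschitz. After scaling, we may assume $|f(x,\theta')-f(x',\theta')|\le|x-x'|^r$ for all $x,x',\theta'$. Run two trajectories along the same modes. By Lemma 2(a) and (b), for $x,x'\in W_{\theta'}$,

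$$|\mathcal K^if(x,\theta')-\mathcal K^if(x',\theta')|\le\begin{cases}K|x-x'|^r&\text{always},\\K\rho^i|x-x'|^r&\text{if }x-x'\in N_{\theta'}.\end{cases}\tag{2}$$

Choose $l$ with $(K^2+K^3)\rho^lR_I^r\le\varepsilon$. Let $\tilde s=(\pi_{\theta(l)}x(l),\theta(l))$, a random state of $U$. The first case of (2) and Lemma 2(c) give, for all $i$,

$$\big|\mathcal K^{i+2l}f(s)-\mathbb E_s\,\mathcal K^{i+l}f(\tilde s)\big|\le K^2\rho^lR_I^r.\tag{3}$$

Put $g(x,\theta')=(\mathcal K^lf)(\beta_{\theta'}x,\theta')$. By the second case of (2), we have $|\mathcal K^lf-g|\le K\rho^l|u|^r$ at every state $(u,\theta')$ of $U$. Trajectories from $\tilde s$ stay in $U$. Applying Lemma 2(a) twice gives

$$\big|\mathbb E_s\,\mathcal K^{i+l}f(\tilde s)-\mathbb E_s\,\mathcal K^ig(\tilde s)\big|\le K^3\rho^lR_I^r.\tag{4}$$

By Lemma 2(d), every state $(u,\theta')$ reachable from $\tilde s$ satisfies $|\beta_{\theta'}u|\le K\alpha^lR_I$. Choose a rational polynomial observable $h$ that is within $\varepsilon$ of $\mathcal K^lf$ on the ball of this radius. For computable $f$ this choice is effective, for instance by Bernstein polynomials. Put $H(x,\theta')=h(\beta_{\theta'}x,\theta')$.

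On all states reachable from $\tilde s$, the polynomial observable $H$ is bounded and within $\varepsilon$ of $g$. With (3) and (4), we obtain

$$\big|\mathcal K^{i+2l}f(s)-\mathbb E_s\,\mathcal K^iH(\tilde s)\big|\le2\varepsilon\qquad\text{for all }i .$$

The state $\tilde s$ takes finitely many values, and for each of them the sequence $\mathcal K^iH(\tilde s)$ is bounded. By the proof of Theorem 1, its Cesàro limit is $(\Lambda H)(\tilde s)$. Hence the upper and lower Cesàro limits of $\mathcal K^if(s)$ both lie within $2\varepsilon$ of

$$G(x)=\mathbb E_s(\Lambda H)(\tilde s).$$

Since $\varepsilon$ was arbitrary, $f^*(s)$ exists. On each mode path of length $l$, the vector of $\tilde s$ is linear in $x$. So $G$ is a polynomial with computable algebraic coefficients, which we round to rationals with error at most $\varepsilon$ on $I$.

*Existence of $\nu_s$.* By Lemma 2(a), the averaged laws are tight. Their integrals converge for every bounded Lipschitz function. By Prokhorov's theorem, they converge weakly to a probability measure $\nu_s$.

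*Observables of growth $d$.* For $R\ge1$, Lemma 2(a) gives

$$\sup_k\mathbb E_s\big[(1+|x(k)|^d)\mathbf 1_{|x(k)|>R}\big]\le2KR_I^q\,R^{d-q}.\tag{5}$$

The right-hand side tends to $0$ as $R\to\infty$, because $q>d$. This uniform integrability yields $f^*(s)=\int f\,d\nu_s$ for continuous $f$ with $|f|\le c(1+|x|^d)$.

For the algorithm, let $\varepsilon\le1$. Approximate $f$ within $\varepsilon$ by a polynomial on the ball of radius $R+1$. Multiply it by a Lipschitz cutoff with values in $[0,1]$ that equals $1$ up to radius $R$ and vanishes beyond radius $R+1$. The result $\tilde f$ is bounded and Lipschitz with computable constants, and $|\tilde f|\le(c+1)(1+|x|^d)$. By (5),

$$|f^*(s)-\tilde f^*(s)|\le\varepsilon+2(2c+1)KR_I^qR^{d-q}.$$

This is at most $2\varepsilon$ for a computable $R$. The first part of the proof, applied to $\tilde f$, completes the argument. ∎

**Proof of Theorem 5.** Let $B=\operatorname{Sat}(\Phi)\cap W$, which is a computable semialgebraic set by Theorem 2. Measure distances within each mode, with distance $\infty$ to the empty set. For $j\ge1$, put

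$$\varphi_j^-=\min\big(1,\,j\operatorname{dist}(\cdot,W\setminus B)\big),\qquad\varphi_j^+=\max\big(0,\,1-j\operatorname{dist}(\cdot,B)\big).$$

These functions are computable and Lipschitz. On $W$, we have $\varphi_j^-\le\mathbf 1_B\le\varphi_j^+$, and $\varphi_j^+-\varphi_j^-$ decreases to $\mathbf 1_{\partial\Phi}$.

Let $g_j=(1+|x|^d)(\varphi_j^+-\varphi_j^-)$. By Theorem 4 and (ii), the functions $g_j^*$ are continuous on $I\times\{\theta\}$ and decrease to $0$. By Dini's theorem, the convergence is uniform. Using Theorem 4, we can therefore search for a $j$ for which an approximation certifies $\max g_j^*\le\varepsilon$.

On $W$, each entry of $m_d\mathbf 1_B-m_d\varphi_j^+$ has absolute value at most $g_j$. So the upper and lower Cesàro limits for $m_d\mathbf 1_B$ are within $\varepsilon$ of $(m_d\varphi_j^+)^*$, which Theorem 4 approximates. Hence $\mu$ exists, is continuous, and has computable uniform polynomial approximations.

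Under (iii), the compact image of $\mu$ either lies in the interior of $\Gamma$ or contains a point outside $\Gamma$. A sufficiently precise approximation certifies which case holds, and each such check is a first-order sentence over the reals. ∎

**Proof of Theorem 6.** Integer $3\times3$ matrices $G_1,\dots,G_t$ are *mortal* if some product of them is zero. Mortality is undecidable [18].

We use the continuous state $(X,y)\in\mathbb R^{3\times3}\times\mathbb R$ and uniform transition probabilities. Mode $j$ maps $(X,y)$ to $(\sigma G_jX,y)$, for a rational $\sigma>0$. Start in mode $1$ from $(\mathrm{Id},1)$.

If the matrices are mortal, a zero product occurs almost surely, and $\Pr(X(k)\ne0)$ decays exponentially. Otherwise $X(k)$ always has an entry of absolute value at least $\sigma^k$. In the first two cases, $\Gamma$ is the box of radius $1/2$ around the value of $m_d$ at $(X,y)=(0,1)$. This box does not contain $0$.

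*Case 1.* Take $\sigma=2$, and let $\Phi$ be the box $|X_{ab}|\le1/2$, $0\le y\le2$. All reachable states have distance at least $1/2$ from its boundary. The limit $\mu(s)$ is the centre of $\Gamma$ if the matrices are mortal, and $0$ otherwise.

In the mortal case, the norm grows at most exponentially while $\Pr(X(k)\neq0)$ decays exponentially, so $s$ is $p$-bounded for small $p>0$. In the other case, it is $p$-bounded for no $p$. Hence $(\mathrm B_0)$ is undecidable too.

*Case 2.* Take $\sigma\le1$ with $\sigma\|G_j\|\le1$ for all $j$, and let $\Phi$ be the single point $(0,1)$. The reachable states are bounded, and $\mu(s)$ takes the same two values as in Case 1.

*Case 3.* Keep $\sigma$ from Case 2. Add a coordinate $\tau$, initially $1$, that each mode multiplies by $\sigma$. Add also a reset mode that maps $(X,\tau,y)$ to $(y\,\mathrm{Id},y,y)$, and keep the transition probabilities uniform.

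The reachable vectors are among the points $(\sigma^kG,\sigma^k,1)$, where $G$ is a product of $k\ge0$ of the matrices. Resets occur with a fixed positive probability in each step. So the states over these points form a positive recurrent Markov chain, and $\nu_s$ is concentrated on them and charges each one.

Let $\Phi$ be the polytope $|X_{ab}|\le\tau/2$, $\tau\le2$, $0\le y\le2$. Such a point lies in its interior if $G=0$, and outside it otherwise. Thus (ii) holds. One entry of $m_d$ equals $1$ on all these points. Therefore $\mu(s)=0$ exactly if the matrices are not mortal, and we take $\Gamma=\{0\}$. ∎
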